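# Minimax signal detection for general pairs of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $v\in l_2$ is observed in Gaussian white noise of level $\varepsilon$, and $v=0$ is tested against $f_1(v)>\rho$, $f_2(v)\le1$. Ingster and Suslina classified the asymptotics of this problem for power and Besov norms. We study general norms.

First, we find the critical radius up to constant factors, at every noise level, for two classes of pairs. If $f_1$ has cotype 2 and $f_2$ has type 2, it is given by Gaussian priors, and no coordinate structure is needed. If the norms are orthosymmetric, and $f_1$ and $f_2$ satisfy a submodularity and a supermodularity condition respectively, it is given by product priors and one convex extreme problem.

Second, let $f_1$ have cotype $p<\infty$ and $f_2$ type $q$. Suppose that the modulus of continuity and the minimax estimation risk have exponents $a$ and $b$, with $0<b<a\le1$. Then testing is polynomially easier than estimation whenever $b>1-q/p$, and this boundary is sharp. For orthosymmetric norms we determine all possible exponents of testing.

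*AMS Subject Classification.* 62G10, 62G20, 46B07.

*Keywords and phrases:* minimax hypothesis testing, least favorable priors, type and cotype, submodularity.

## 1. Introduction

### 1.1. Setting

The observation is $x=v+\varepsilon\xi$, where $v\in l_2$ and the $\xi_i$ are independent standard Gaussian variables. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $l_2$. The minimax total error for testing $v=0$ against $v\in V$ is
$$\gamma_\varepsilon(V)=\inf_\varphi\Big\{E_0\varphi+\sup_{v\in V}E_v(1-\varphi)\Big\}.$$
A level $\gamma\in(0,1)$ is fixed throughout.

By a *norm* we mean a lower semicontinuous seminorm $f:l_2\to[0,\infty]$. It is *orthosymmetric* if changing signs of coordinates does not affect it. In that case $f$ is nondecreasing in the $|v_i|$, and $f(v)$ is the limit of its values on the truncations of $v$.

Given two norms, put $K=\{f_2\le1\}$ and assume that $f_1<\infty$ on $K$. The alternatives and the *critical radius* are
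$$V(\rho)=\{v\in K: f_1(v)>\rho\},\qquad \rho^*(\varepsilon)=\inf\{\rho>0:\gamma_\varepsilon(V(\rho))\le\gamma\}.$$
Multiplying the observation by $\theta$ shows that
$$\rho^*(\varepsilon)\le\theta^{-1}\rho^*(\theta\varepsilon),\qquad 0<\theta\le1. \tag{1.1}$$

### 1.2. Alternatives

#### 1.2.1. Type and cotype

Let $\zeta_l$ be independent random signs, and let $1\le q\le2\le p<\infty$. A norm $f$ has *type* $q$ with constant $A\ge1$, or *cotype* $p$ with constant $B\ge1$, if respectively
$$\Big(Ef^2\big(\textstyle\sum_l\zeta_ly_l\big)\Big)^{1/2}\le A\big(\textstyle\sum_lf^q(y_l)\big)^{1/q},\qquad \big(\textstyle\sum_lf^p(y_l)\big)^{1/p}\le B\Big(Ef^2\big(\textstyle\sum_l\zeta_ly_l\big)\Big)^{1/2}$$
for all finite families with $f(y_l)<\infty$. Every norm has type 1. For $1\le k<\infty$, the $L_k$ and Schatten $k$-norms have type $\min(k,2)$ and cotype $\max(k,2)$. Composing a norm with a linear operator does not increase the constants.

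#### 1.2.2. Submodular and supermodular norms

Let $L_+$ be the set of nonnegative sequences with finite support, and let $\vee,\wedge$ denote coordinatewise maximum and minimum. A function $\Phi$ is *submodular* if
$$\Phi(y\vee z)+\Phi(y\wedge z)\le\Phi(y)+\Phi(z),$$
and *supermodular* if the reverse inequality holds. For orthosymmetric norms we use two conditions, with constants $A,B,t\ge1$.

**S1.** There is a nondecreasing submodular $F:L_+\to[0,\infty)$ such that $F\ge1$ where $f_1>1$, and $F\le1/2$ where $f_1\le1/B$.

**S2.** On the lattice of finite maxima of elements of $K\cap L_+$ there is a finite function $g\ge0$ such that $g^t$ is supermodular and
$$g(y\vee z)\le g(y)+g(z),\qquad g\le1\text{ on }K\cap L_+,\qquad f_2\le A\max(1,g).$$

If the $\phi_i$ are nondecreasing, then a concave function of $\sum_i\phi_i(z_i)$ is submodular and a convex one is supermodular. This gives the following examples.

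* Orlicz norms, with any finite Young function $\phi_i$ in each coordinate, satisfy both conditions. Take $F=g=\sum\phi_i$, $B=2$ and $A=t=1$. Weighted supremum norms also satisfy both, with $F=f_1$ and $g=0$. Thus all $l_k$-ellipsoids, $1\le k\le\infty$, are covered, with arbitrary semi-axes.
* Consider $\big(\sum_j(\sum_iw_{ij}|v_i|^k)^{h/k}\big)^{1/h}$ with $1\le k,h<\infty$ and weights $w_{ij}\ge0$ that make it finite on $L_+$. It satisfies S1 if $h\le k$, and S2 with $t=h$ if $h\ge k$. The blocks may overlap. For Besov bodies these are the inequalities between the indices that make the extreme problem of [10] convex.
* An intersection of $n$ Orlicz balls $\{G_j\le1\}$, where the $G_j$ are sums of Young functions, satisfies S2 with $t=\max(1,\log n)$, $A=e$ and $g=(n^{-1}\sum_jG_j^t)^{1/t}$.

#### 1.2.3. Discussion

Ingster and Suslina [10] formulate the problem for two arbitrary norms. They solve it for power ellipsoids and Besov bodies, continuing the work of Ermakov [8] and of Lepski and Spokoiny [15], among others. Their solution raises two questions. Which properties of the norms make a simple class of priors least favorable? Why is testing easier than estimation in their Gaussian regions but not in their degenerate region?

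Later nonasymptotic results treat $l_k$-bodies [3], sparse vectors in heteroscedastic noise [6], ellipses [22], and quadratically convex orthosymmetric sets [16]. Efficient tests for type 2, exactly 2-convex constraints and Euclidean separation are given in [17]. Jia and Polyanskiy [11] bound the testing complexity from *below* through the estimation complexity, up to logarithms, for orthosymmetric convex sets and Euclidean separation. Our comparison goes in the opposite direction and concerns general norms.

For an arbitrary set of directions, Abdalla, Paouris and Vershynin [1] study the second moment bound optimized over all priors and ask for its geometric description. That bound has the correct order by [2, Corollary 3], but it remains an optimization over all measures. Theorems 1 and 2 reduce the problem to covariances and to one-dimensional marginals, respectively, in the classes they cover. We do not use [2].

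Several tools are borrowed. Gaussian rounding under type and cotype 2 is familiar from quadratic optimization [4]. The random clocks of Section 5.2 come from submodular maximization [5], and submodular and supermodular norms were studied in [20, 12]. Lemma 1 adapts Marton's transportation argument [19].

### 1.3. Structure of the paper

Section 2 gives the critical radii, and Section 3 compares testing with estimation. The tests are described in Section 4. Sections 5–7 contain the proofs of the theorems. All results concern rates: we do not obtain sharp asymptotics of the errors, and we do not treat quasi-norms.

## 2. Critical radii

### 2.1. Gaussian priors

Let $\Gamma$ range over centered Gaussian vectors supported on finite-dimensional subspaces of $l_2$, and let $\|\cdot\|_{HS}$ be the Hilbert–Schmidt norm. Put
$$\rho^G(\varepsilon)=\sup\Big\{\big(Ef_1^2(\Gamma)\big)^{1/2}:\ Ef_2^2(\Gamma)\le1,\ \|\operatorname{Cov}\Gamma\|_{HS}\le\varepsilon^2\Big\}.$$

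**Theorem 1.** *Let $f_1$ have cotype 2 with constant $B$, and let $f_2$ have type 2 with constant $A$. There is $C=C(\gamma)$ such that for all $\varepsilon>0$*
$$C^{-1}\rho^G(\varepsilon)\le\rho^*(\varepsilon)\le CAB\,\rho^G(\varepsilon).$$
*The upper bound is attained by a quadratic test. The lower bound holds for all pairs of norms.*

In particular, the theorem covers $f_1(v)=\|Tv\|_{L_k}$ and $f_2(v)=\|Uv\|_{L_h}$ for $1\le k\le2\le h<\infty$ and arbitrary matrices $T,U$. It covers their Schatten analogues as well. The two norms and the noise need not have common axes.

**Remark 2.1.** Cotype 2 cannot be replaced by cotype $p>2$. For the $l_p$-norm and $K=\mathbb R^n$ one has $\rho^*\asymp\varepsilon n^{1/(2p)}$, whereas $\rho^G\asymp\varepsilon\max(1,n^{1/p-1/4})$.

### 2.2. Product priors

Apply the function $\psi(y)=\sqrt2\sinh(y^2/2)$ to sequences coordinatewise, and consider the convex extreme problem
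$$u_\varepsilon(\rho)=\inf\big\{\|y\|:\ y\in\operatorname{conv}\{\psi(v/\varepsilon):v\in V(\rho)\}\big\}.$$
Put $\rho^\Pi(\varepsilon)=\sup\{\rho>0:u_\varepsilon(\rho)<1\}$, with $\sup\emptyset=0$.

**Theorem 2.** *Let $f_1,f_2$ be orthosymmetric and satisfy S1, S2. There is $C=C(\gamma)$ such that for all $\varepsilon>0$*
$$(CABt)^{-1}\rho^\Pi(\varepsilon)\le\rho^*(\varepsilon)\le C\rho^\Pi(\varepsilon).$$
*The lower bound is given by a prior with independent coordinates. The upper bound holds for all pairs of norms.*

Suppose that $v_i/\varepsilon$ equals $\pm z_i$ with probability $h_i$ and vanishes otherwise. Then
$$\|E\psi(v/\varepsilon)\|^2=2\sum_ih_i^2\sinh^2(z_i^2/2),$$
which is the functional minimized in [10]. There it is used in the Gaussian regions, under assumptions on the minimizer. Under S1 and S2, Theorem 2 needs no such assumptions, and one formula covers the classical, degenerate and Gaussian rates and their boundaries.

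**Remark 2.2.** Orthosymmetry alone is insufficient. Take $K=\mathbb R^{N^2}$, split the coordinates into $N$ equal blocks, and let $f_1$ be the largest Euclidean norm of a block. Averaging over the blocks gives $\rho^\Pi\ge\varepsilon\sqrt N$. Separate $\chi^2$-tests on the blocks give $\rho^*\le C\varepsilon(N\log N)^{1/4}$.

Theorems 1 and 2 are proved in Section 5.

## 3. Testing versus estimation

### 3.1. Comparison inequalities

Define the modulus of continuity and the minimax estimation risk by
$$\omega(\tau)=\sup\{f_1(v):v\in K,\ \|v\|\le\tau\},\qquad R(\varepsilon)=\inf_{\hat v}\sup_{v\in K}\big(E_vf_1^2(\hat v-v)\big)^{1/2}.$$
Randomized estimators are allowed, so $R$ is nondecreasing.

**Theorem 3.** *Let $f_1$ have cotype $p<\infty$ with constant $B$, and let $f_2$ have type $q$ with constant $A$. There is $C=C(\gamma,p,A,B)$ such that for all $\varepsilon>0$ and all integers $m\ge1$*
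$$\rho^*(\varepsilon)\le Cm^{1/q-1/p}\big[R(\varepsilon m^{-1/q})+\omega(\varepsilon m^{1-1/q})\big]. \tag{3.1}$$
*If both norms are orthosymmetric, then moreover*
$$\rho^*(\varepsilon)\le C\big[m^{1/q-1/p}R(\varepsilon m^{-1/q})+\omega(\varepsilon\sqrt m)\big]. \tag{3.2}$$

Conditions S1 and S2 are not required here. The proof occupies Section 6.

### 3.2. The possible exponents

We say that a function has *exponent* $a$ if it equals $\varepsilon^{a+o(1)}$ as $\varepsilon\to0$.

**Theorem 4.** *Let $1\le q\le2\le p<\infty$ and $0<b<a\le1$. Put*
$$\kappa=\max\Big\{0,\ \frac1p-\frac{1-b}q\Big\},\qquad c_*=a\,\frac{b+2\kappa}{a+2\kappa}.$$
*Consider pairs of norms such that $f_1$ has cotype $p$, $f_2$ has type $q$, and $\omega,R$ have exponents $a,b$.*

1. *If $b>1-q/p$, then every such pair satisfies $\rho^*(\varepsilon)=O(\varepsilon^{b+\delta})$ for some $\delta=\delta(a,b,p,q)>0$.*
2. *There is such an orthosymmetric pair for which $\rho^*$ has exponent $c$ if and only if $c_*\le c\le a$.*

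If $b\le1-q/p$, then $c_*=b$. Hence the boundary in statement 1 cannot be moved. The theorem is proved in Section 7.

**Remark 3.1.** Consider the ellipsoids of [10], with weights $i^r$ in $l_p$ and $i^s$ in $l_q$, where $0\le r<s$ and $1\le q\le2\le p<\infty$. The known estimation rates [7] give
$$b=\begin{cases}1-\dfrac{r+1/p}{s+1/q},&qs>pr,\\[2mm] 1-r/s,&qs\le pr.\end{cases}$$
Thus $b>1-q/p$ exactly when $qs>pr$. This is the line separating the Gaussian and degenerate regions of [10].

For these ellipsoids $c_*$ equals the exponent of type $G_1$ when $p=q=2$. It equals the exponent of type $G_2$ when $q<p=2$ and $r=0$. For general parameters, $c_*$ is attained by an intersection of two Besov bodies with a sum of two Besov bodies removed.

## 4. Test procedures

### 4.1. Quadratic tests

Let $Q$ be a nonnegative operator with $\|Q\|_{HS}=1$, eigenvalues $\lambda_j$ and eigenvectors $e_j$. Put
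$$T_Q=\sum_j\lambda_j\big((x,e_j)^2-\varepsilon^2\big).$$

**Proposition 1.** *If $(Qv,v)\ge\Lambda\varepsilon^2$ on $V$, where $\Lambda\ge1$, then the test $\{T_Q>\Lambda\varepsilon^2/2\}$ has total error at most $32/\Lambda$.*

*Proof.* The mean of $T_Q$ is $(Qv,v)$, and its variance is
$$2\varepsilon^4+4\varepsilon^2\|Qv\|^2\le2\varepsilon^4+4\varepsilon^2(Qv,v).$$
Chebyshev's inequality bounds the two errors by $8/\Lambda^2$ and $8/\Lambda^2+16/\Lambda$. ∎

### 4.2. Separable tests

**Proposition 2.** *There is $\theta=\theta(\gamma)\in(0,1)$ with the following property. If $\alpha_i\ge0$, $\|\alpha\|=1$ and $\sum_i\alpha_i\psi(v_i)\ge1$ on $V$, then $\gamma_\theta(V)\le\gamma$.*

*Proof.* Let $x=v+\theta\xi$, and put
$$g_i(y)=\min\{1,\alpha_i\psi(2y)\},\qquad T=\sum_i\big(g_i(x_i)-E_0g_i(x_i)\big),\qquad \delta^2=E\psi^2(2\theta\xi_1).$$
Note that $\delta\to0$ as $\theta\to0$. We take $\theta\le1/2$ so small that $\delta<1/8$. The series converges almost surely under $P_0$, hence under every $P_v$, and $\operatorname{Var}_0T\le\delta^2$. With $Q=\operatorname{diag}(\alpha)$, we reject if $T_Q>1/4$ or $T>1/8$.

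Let $v\in V$ and $I=\{i:|v_i|>1\}$. We have $\psi(y)\le y^2$ for $|y|\le1$, and $\psi(1)>1/2$. If $\sum\alpha_iv_i^2\ge1/2$, then Proposition 1 applies with $\Lambda=1/(2\theta^2)$. Otherwise the numbers $\beta_i=\min\{1,\alpha_i\psi(v_i)\}$ satisfy
$$\beta:=\sum_{i\in I}\beta_i\ge1/2,\qquad \alpha_i\le2\beta_i\quad(i\in I).$$

For $i\in I$ we have $g_i(x_i)\ge\beta_i$ unless $\theta|\xi_i|>1/2$, which has probability at most $4\theta^2$. By Markov's inequality, $\sum_Ig_i(x_i)\ge3\beta/4$ with probability at least $1-16\theta^2$. Also $\sum_IE_0g_i(x_i)\le2\delta\beta<\beta/4$. On this event the part of $T$ indexed by $I$ therefore exceeds $1/4$.

Each $|x_i|$ is stochastically larger than $\theta|\xi_i|$. So the remaining part of $T$ is stochastically larger than under $P_0$, and it is at least $-1/8$ with probability at least $1-64\delta^2$. The total error of the test is $O(\theta^2+\delta^2)$. ∎

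## 5. Least favorable priors: proof of Theorems 1 and 2

For a prior $\pi$ and independent $v,v'$ with law $\pi$, the usual $\chi^2$ bound gives
$$\gamma_\varepsilon(V)\ge1-\pi(V^c)-\tfrac12\big(Ee^{(v,v')/\varepsilon^2}-1\big)^{1/2}. \tag{5.1}$$
We also use the projection property of a closed convex set in a Hilbert space. If its point $y$ of least norm is nonzero, then $(y/\|y\|,z)\ge\|y\|$ for every $z$ in the set.

### 5.1. Gaussian priors

*Upper bound.* Put $\Lambda=32/\gamma$. Suppose that the convex hull of $\{v\otimes v:v\in V(\rho)\}$ is at Hilbert–Schmidt distance at least $\Lambda\varepsilon^2$ from zero. Then the projection property and Proposition 1 give a quadratic test with total error at most $\gamma$.

Otherwise there are $v^l\in V(\rho)$ and probabilities $p_l$ such that $\Sigma=\sum p_lv^l\otimes v^l$ satisfies $\|\Sigma\|_{HS}<\Lambda\varepsilon^2$. The Gaussian vector $\Gamma=\sum\sqrt{p_l}\,\xi_lv^l$ has covariance $\Sigma$. Applying type and cotype conditionally on the $|\xi_l|$, we get
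$$Ef_2^2(\Gamma)\le A^2,\qquad Ef_1^2(\Gamma)\ge\rho^2/B^2.$$
Thus $\Gamma/(A\sqrt\Lambda)$ is admissible in the definition of $\rho^G$, and $\rho\le AB\sqrt\Lambda\,\rho^G(\varepsilon)$.

*Lower bound.* Let $\Gamma$ be admissible, let $L^2=Ef_1^2(\Gamma)>0$, and let $\pi$ be the law of $\theta\Gamma$, where $0<\theta<1$. If $\lambda_j$ are the eigenvalues of $\varepsilon^{-2}\operatorname{Cov}\Gamma$, then
$$Ee^{(v,v')/\varepsilon^2}=\prod_j(1-\theta^4\lambda_j^2)^{-1/2}\le(1-\theta^4)^{-1/2}.$$
Also $P(\theta\Gamma\notin K)\le\theta^2$. The small ball inequality for seminorms of log-concave vectors [14] gives $P(f_1(\Gamma)\le\theta L)\le C_0\theta$, with $C_0$ absolute. By (5.1), $\gamma_\varepsilon(V(\theta^2L))>\gamma$ for a sufficiently small $\theta=\theta(\gamma)$. Theorem 1 follows. ∎

### 5.2. Product priors

*Upper bound.* If $\rho>\rho^\Pi(\varepsilon)$, then $u_\varepsilon(\rho)\ge1$. The projection property supplies weights for Proposition 2 applied to $V(\rho)/\varepsilon$. Hence $\rho^*(\theta\varepsilon)\le\rho$, and (1.1) gives the upper bound.

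*Lower bound.* Let $0<\rho<\rho^\Pi(\varepsilon)$. There are finitely many $v^l\in V(\rho)$ and probabilities $p_l$ such that
$$\Big\|\sum_lp_l\psi(v^l/\varepsilon)\Big\|<1. \tag{5.2}$$
After taking absolute values and truncating, we may assume that $v^l\in L_+$.

Give each pair $(i,l)$ an independent exponential clock of rate $p_l$. Let $Z_i(u)$ be the largest $v_i^l$ whose clock has rung by time $u$, or zero if there is none. Then $Z(u)$ has independent coordinates. It is a finite Markov chain with generator
$$\mathcal L\Phi(z)=\sum_lp_l\sum_i\big[\Phi(z\vee v_i^le_i)-\Phi(z)\big],$$
where the $e_i$ are now the coordinate vectors. Raising the coordinates one at a time shows that a submodular $\Phi$ satisfies
$$\sum_i\big[\Phi(z\vee v_ie_i)-\Phi(z)\big]\ge\Phi(z\vee v)-\Phi(z). \tag{5.3}$$
For a supermodular $\Phi$ the inequality is reversed.

*The norm $f_1$.* Put $\Phi(z)=\min\{1,F(z/\rho)\}$. We claim that $\mathcal L\Phi\ge1-\Phi$. Fix $l$. All the increments of $\Phi$ are nonnegative, so their sum is at least $1-\Phi(z)$ if one of them reaches the value 1. If none does, the same bound follows from (5.3) for $F(\cdot/\rho)$ and from $F(v^l/\rho)\ge1$. This proves the claim. Hence $E\Phi(Z(u))\ge1-e^{-u}$, and S1 gives
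$$P\big(f_1(Z(u))\le\rho/B\big)\le2e^{-u}. \tag{5.4}$$

*The norm $f_2$.* Condition S2 and the reverse of (5.3) give $\mathcal Lg^t\le(g+1)^t-g^t$. Put $y(u)=(Eg^t(Z(u)))^{1/t}$. By Minkowski's inequality,
$$(y^t)'\le(y+1)^t-y^t\le t(y+1)^{t-1}.$$
So $y'\le e$ whenever $y\ge t$. Since $y(0)\le1$, we get $y(u)\le t+eu$. With $L=Ae^u(t+eu)$, Markov's inequality yields
$$P\big(f_2(Z(u))>L\big)\le e^{-u}. \tag{5.5}$$

*The likelihood ratio.* Let $\pi$ be the law of $(\zeta_iZ_i(u)/L)_i$. The Cauchy–Schwarz inequality applied to the power series gives $\cosh(yz)-1\le\psi(y)\psi(z)$. Also
$$\psi(y/L)\le L^{-2}\psi(y),\qquad E\psi(Z_i(u)/\varepsilon)\le u\sum_lp_l\psi(v_i^l/\varepsilon).$$
By independence and (5.2),
$$Ee^{(v,v')/\varepsilon^2}\le\exp\sum_i\big(E\psi(v_i/\varepsilon)\big)^2\le\exp(u^2L^{-4})\le\exp(u^2e^{-4u}).$$
Take $u=u(\gamma)$ large. Then (5.1), (5.4) and (5.5) give $\gamma_\varepsilon(V(\rho/(BL)))>\gamma$. Since $L\le C(\gamma)At$, Theorem 2 follows. ∎

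## 6. Sums of independent signals: proof of Theorem 3

We add $m$ independent copies of an undetectable signal while keeping the noise level of the same order. Cotype makes the sum large in $f_1$, and type keeps it in a controlled multiple of $K$. A transportation argument bounds the Euclidean norm of its posterior mean. Together these facts bound the estimation risk from below.

### 6.1. A prior close to the null

Let $W$ be the quadratic Wasserstein distance, $\mathrm{KL}$ the Kullback–Leibler divergence, and $\mathcal N$ the standard Gaussian law on a finite-dimensional space. We use three known facts.

* The minimax error $\gamma_1(V)$ is the supremum of $\int\min(dP_0,dP_\pi)$ over finitely supported priors $\pi$ on $V$ (Le Cam, see [13]).
* For every law $\mu$, one has $W^2(\mu,\mathcal N)\le2\,\mathrm{KL}(\mu\|\mathcal N)$ [21].
* For a bounded random vector $S$ independent of $\xi$, the identity of [9] reads
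$$\mathrm{KL}\big(\operatorname{Law}(\sqrt uS+\xi)\,\|\,\mathcal N\big)=\frac12\int_0^uE\big\|E[S\mid\sqrt yS+\xi]\big\|^2dy, \tag{6.1}$$
and the integrand is nondecreasing.

Put $w=\sqrt{8\log(1/\gamma)}$.

**Lemma 1.** *If $V=-V$ and $\gamma_1(V)>\gamma$, then there is a symmetric finitely supported prior $\pi$ on $V$ such that $W(\pi*\mathcal N,\mathcal N)\le w$ on a finite-dimensional space containing its support.*

*Proof.* Choose a finitely supported prior $\pi_0$ with $\gamma_0=\int\min(p_0,p_1)>\gamma$. Here $p_0,p_1$ are the densities of $\mathcal N$ and $\pi_0*\mathcal N$ on the span of the support. Multiply the joint law $\pi_0(dv)\,p_0(x-v)\,dx$ by
$$\frac{\min(p_0(x),p_1(x))}{\gamma_0\,p_1(x)}\le\frac1\gamma .$$
The result is a probability law. Denote its marginals by $\pi_1$ and $\mu$.

The law $\mu$ has density $\min(p_0,p_1)/\gamma_0$, so $\mathrm{KL}(\mu\|\mathcal N)\le\log(1/\gamma)$. By the chain rule, the divergence of the conditional law of $x$ from $N(v,I)$ has $\pi_1$-average at most $\log(1/\gamma)$. Talagrand's inequality and the convexity of $W^2$ give
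$$W(\mu,\mathcal N)\le w/2,\qquad W(\mu,\pi_1*\mathcal N)\le w/2.$$
Add these bounds, and then average $\pi_1$ with its reflection. ∎

### 6.2. The posterior mean of the sum

Fix $0<\rho<\rho^*(\varepsilon)$. Apply Lemma 1 to $V(\rho)/\varepsilon$ and scale back. Let $v^1,\dots,v^m$ be independent with the resulting law on $V(\rho)$. Put
$$S=\sum_lv^l,\qquad M=Am^{1/q},\qquad J=\lfloor f_2(S)/M\rfloor+1,\qquad z=E[S\mid S+2\varepsilon\xi,\,J].$$
By symmetry and type, $Ef_2^2(S)\le M^2$. Consequently $EJ^2\le4$ and $Ef_2^2(z)\le M^2$.

**Lemma 2.** *With $C_1^2=4w^2+12$,*
$$\big(E\|z\|^2\big)^{1/2}\le C_1\varepsilon m,\qquad \big(Ef_1^2(S-z)\big)^{1/2}\le8M\,R(\varepsilon m^{-1/q}).$$

*Proof.* For the first inequality we may take $\varepsilon=1$. Convolving two laws with the same measure does not increase $W$. Adding the signals one at a time therefore gives
$$W(\pi^{*m}*\mathcal N,\mathcal N)\le mw.$$
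Couple these two laws optimally, and add an independent standard Gaussian vector to each. The convexity of $\mathrm{KL}$ gives, after rescaling,
$$\mathrm{KL}\big(\operatorname{Law}(S/\sqrt2+\xi)\,\|\,\mathcal N\big)\le m^2w^2/2 .$$
Conditioning on $J$ increases this divergence, on average, by at most the entropy $H(J)$. Comparison with the probabilities $2^{-j}$ shows that $H(J)\le EJ\log2<3/2$. Now apply (6.1) conditionally on $J$ with $u=1/2$, and keep only the integral over $[1/4,1/2]$. This gives
$$\tfrac18E\|z\|^2\le m^2w^2/2+3/2,$$
which is the first inequality.

For the second, condition on $J=j$. The vector $S/(2jM)$ belongs to $K$ and is observed at noise level $\varepsilon/(jM)\le\varepsilon m^{-1/q}$. So for any $R'>R(\varepsilon m^{-1/q})$ there is an estimator $\hat S$, based on $(S+2\varepsilon\xi,J)$, with
$$Ef_1^2(S-\hat S)\le E(2JMR')^2\le(4MR')^2 .$$
Jensen's inequality gives the same bound for $Ef_1^2(z-\hat S)$. The triangle inequality completes the proof. ∎

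By homogeneity, for every $\tau>0$,
$$f_1(y)\le\omega(\tau)\big(f_2(y)+\|y\|/\tau\big)\qquad\text{whenever }f_2(y)<\infty. \tag{6.2}$$

### 6.3. General norms

Cotype gives $m^{1/p}\rho\le B(Ef_1^2(S))^{1/2}$. Write $S=(S-z)+z$, and apply (6.2) to $z$ with $\tau=\varepsilon m^{1-1/q}$. Lemma 2 yields
$$m^{1/p}\rho\le Bm^{1/q}\big[8A\,R(\varepsilon m^{-1/q})+(A+C_1)\,\omega(\varepsilon m^{1-1/q})\big].$$
This proves (3.1).

### 6.4. Orthosymmetric norms

By Maurey's inequality for lattices of finite cotype [18, Theorem 1.d.6 and Section 1.f], there is $B_1=B_1(p,B)$ such that
$$\Big(\sum_lf_1^p(y^l)\Big)^{1/p}\le B_1f_1\Big(\big(\textstyle\sum_l(y^l)^2\big)^{1/2}\Big). \tag{6.3}$$
Here the square and the root act coordinatewise. Put
$$\sigma=\Big(\sum_l(v^l)^2\Big)^{1/2},\qquad D=\{i:|S_i|\ge\sigma_i/2\},\qquad I=\{i:|z_i|\ge\sigma_i/4\}.$$

Condition on each $v^l$ up to its sign. The Paley–Zygmund inequality gives $P(i\in D)\ge3/16$ for every $i$. By convexity and monotonicity of $f_1$,
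$$Ef_1(v^l\mathbf 1_D)\ge3\rho/16 . \tag{6.4}$$

On $I$ we have $\sigma_i\le4|z_i|$, so $\sum_l\|v^l\mathbf 1_I\|^2\le16\|z\|^2$. Also $v^l\mathbf 1_I\in K$. Lemma 2 and (6.2) with $\tau=\varepsilon\sqrt m$ give
$$\frac1m\sum_lEf_1(v^l\mathbf 1_I)\le(1+4C_1)\,\omega(\varepsilon\sqrt m).$$

On $D\setminus I$ we have $\sigma_i\le4|S_i-z_i|$. Hölder's inequality, (6.3) and Lemma 2 give
$$\frac1m\sum_lEf_1(v^l\mathbf 1_{D\setminus I})\le4B_1m^{-1/p}Ef_1(S-z)\le32AB_1m^{1/q-1/p}R(\varepsilon m^{-1/q}).$$
Adding the last two bounds and using (6.4) proves (3.2). ∎

## 7. Exponents: proof of Theorem 4

### 7.1. Bounds on the exponent

A point mass in (5.1) shows that $\rho^*(\varepsilon)\ge\omega(\theta\varepsilon)$ for some $\theta=\theta(\gamma)$. Hence $c\le a$. Taking $m=1$ in Theorem 3 gives $c\ge b$, which is the required bound when $\kappa=0$.

Let $\kappa>0$ and $m=\lceil\varepsilon^{-\mu}\rceil$. The term containing $R$ in Theorem 3 has exponent $b+\kappa\mu$. The exponent of the other term in (3.1) tends to $a>b$ as $\mu\to0$. This proves statement 1.

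In (3.2) take $\mu=2(a-b)/(a+2\kappa)<2$. Both terms then have exponent
$$b+\kappa\mu=a(1-\mu/2)=c_*.$$
So $c\ge c_*$ for orthosymmetric norms.

### 7.2. The extremal pair

Let $c_*\le c<a$. Define $0\le r<s$ by
$$a=1-\frac rs,\qquad c=\frac{s-r}{s+1/2}.$$
Split $v$ into blocks $v_N\in\mathbb R^{N^2}$, $N=1,2,4,\dots$, and write
$$|v|_{k,y}=\Big(\sum_N\big(N^{y+1/2-1/k}\|v_N\|_k\big)^k\Big)^{1/k}.$$
Put $f_2=\max(|\cdot|_{2,s},|\cdot|_{q,s})$. This norm has type $q$. Let $f_1(v)$ be the supremum of $(y,v)$ over finitely supported $y$ that lie in the dual unit balls of both $|\cdot|_{2,r}$ and $|\cdot|_{p,r}$. Being dual to a norm of type $p/(p-1)$, it has cotype $p$. Moreover,
$$f_1\le\min(|\cdot|_{2,r},|\cdot|_{p,r}). \tag{7.1}$$

Suppose that $v$ is supported on block $N$ and has exactly $N$ nonzero coordinates, each of modulus $N^{-s-1/2}$. Then
$$f_2(v)=1,\qquad \|v\|=N^{-s},\qquad f_1(v)=N^{r-s}. \tag{7.2}$$
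For the last equality use (7.1) and $y=N^{r-1/2}\operatorname{sign}v$.

*The modulus.* Hölder's inequality gives $|v|_{2,r}\le\|v\|^a|v|_{2,s}^{1-a}$. Together with (7.2), this shows that $\omega$ has exponent $a$.

*Testing.* Take the least dyadic $N$ with $N^{-s-1/2}\le\theta\varepsilon$. Divide block $N$ into $N$ groups of $N$ coordinates. Independently in each group, place one coordinate $\pm N^{-s-1/2}$ with a random position and sign. For this prior
$$Ee^{(v,v')/\varepsilon^2}\le\Big(1+\frac{\cosh\theta^2-1}N\Big)^N\le e^{\cosh\theta^2-1}.$$
For small $\theta=\theta(\gamma)$, relations (5.1) and (7.2) give $\rho^*(\varepsilon)\ge N^{r-s}\asymp\varepsilon^c$.

Conversely, let $P$ be the projection onto the blocks up to $N$. On $K$ we have $f_1(v)\le N^r\|Pv\|+N^{r-s}$. Proposition 1, with $Q$ proportional to $P$, detects $\|Pv\|^2\ge C\varepsilon^2N$. Hence $\rho^*(\varepsilon)\asymp\varepsilon^c$.

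*Estimation.* Keep the blocks with $N\le\varepsilon^{-1/s}$. The omitted part of $v$ has $f_1$-norm at most $\varepsilon^a$. On the retained blocks, estimate $v$ by a point of $K$ nearest to $x$ in the supremum norm. The error $h$ on these blocks satisfies
$$f_2(h)\le2,\qquad \|h\|_\infty\le\eta:=2\varepsilon\max_i|\xi_i|,\qquad E\eta^2=O\big(\varepsilon^2\log(1/\varepsilon)\big).$$
By (7.1) and the inequality $\|h_N\|_p\le\eta^{1-q/p}\|h_N\|_q^{q/p}$,
$$f_1(h_N)\le2\min\Big\{\eta N^{r+1/2+1/p},\ \ N^{r-s}\big(\eta N^{s+1/2}\big)^{1-q/p},\ \ N^{r-s}\Big\}.$$
Put
$$b_1=\frac{s-r+1/q-1/p}{s+1/2+1/q},\qquad N'=\eta^{-1/(s+1/2+1/q)},\qquad N''=\eta^{-1/(s+1/2)}.$$
The first entry of the minimum is at most $\eta^{b_1}$ for $N\le N'$. The third is at most $\eta^c$ for $N\ge N''$. The second is monotone in $N$ and takes these two values at $N'$ and $N''$. Summing over the $O(\log(1/\varepsilon))$ blocks gives
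$$R(\varepsilon)\le\varepsilon^{\min(b_1,c)+o(1)}.$$

Since $s+1/2=a/(2(a-c))$, the inequality $b_1\ge b$ is equivalent to
$$a(c-b)\ge2(a-c)\Big(\frac1p-\frac{1-b}q\Big).$$
This follows from $c\ge c_*$. As $c\ge b$ too, we obtain $R(\varepsilon)\le\varepsilon^{b+o(1)}$.

For the endpoint $c=a<1$, use instead $f_1^2(v)=\sum4^{(1-a)i}v_i^2$ and $f_2^2(v)=\sum4^iv_i^2$. Coordinate vectors and projection estimators show that $\omega$, $\rho^*$ and $R$ all have exponent $a$.

### 7.3. Adjusting the estimation exponent

Consider the Hilbert norms
$$f_1^2(v)=\sum_ii^{-2/3}v_i^2,\qquad f_2^2(v)=\sum_ii^{2s'}v_i^2,\qquad\text{where }\ \frac{s'+1/3}{s'+1/2}=b .$$
For this pair $\omega(\varepsilon)\asymp\varepsilon$. Proposition 1 gives $\rho^*(\varepsilon)\asymp\varepsilon$, because $\sum i^{-4/3}<\infty$. Also $R(\varepsilon)\asymp\varepsilon^b$. Indeed, take $n\asymp\varepsilon^{-1/(s'+1/2)}$. Projection onto the first $n$ coordinates gives the upper bound, and a cube with side of order $\varepsilon$ on the coordinates $n<i\le2n$ gives the lower bound.

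This pair settles the case $c=a=1$. In the other cases, combine it with the pair of Section 7.2 on $l_2\oplus l_2$, taking the maxima of the corresponding norms. Orthosymmetry, type $q$ and cotype $p$ are preserved. Each of $\omega$, $R$ and $\rho^*$ has the order of the larger of its two component values, so the exponents are $a$, $b$ and $c$. Theorem 4 follows. ∎
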